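# Regret Between Bounded and Logarithmic for Sociable Agents in a Multi-armed Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-agent bandit problem of Madhushani and Leonard, in which each agent follows an upper confidence bound rule and observes its neighbors with a probability called its sociability. We ask whether an agent's expected regret must be either bounded or logarithmic, and we show that it need not be. On a cycle of four agents with sociabilities $\frac12,q,\frac12,q$, where $\frac12<q<1$, the two more sociable agents have expected regret of exact order $(\log T)^\beta$, with $\beta=\frac2\pi\arctan\frac{1-q}{q}$. Thus every exponent in $(0,\frac12)$ occurs. We prove this for a family of networks with two hubs, and we determine the order of the regret uniformly across the transition from bounded to logarithmic growth.

## I. Introduction

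A forager that watches its neighbors can let them pay for exploration. If it sees enough of their visits to poor patches, it can stop visiting those patches itself. If it sees too few, it must keep exploring. At the boundary it sees, on average, exactly as much as it needs, and chance decides who explores and for how long.

The multi-armed bandit problem measures the price of exploration by regret. For a single agent, Lai and Robbins [2] showed that logarithmic regret is unavoidable, and upper confidence bound (UCB) rules attain it [3]. The fluctuations of this regret have order $\sqrt{\log T}$ [4].

The paper [5] gives logarithmic bounds for UCB agents on a fixed graph and explains why the center of a star stops exploring. Madhushani and Leonard [1] let agent $k$ observe its neighbors with probability $p_k$, its *sociability*. They prove a logarithmic upper bound for each agent and propose a measure for ranking agents. Logarithmic group bounds that account for the observation probabilities appear in [6]. Bounded regret is possible with enough free observations [7], or by free riding on another learner [8]. A similar division into providers and free riders arises in public goods games [9].

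In these bandit results, regret is either bounded or logarithmic. We ask whether the agents of [1] can have regret of any other order, and we find a continuum of such orders. The expected regret can grow like $(\log T)^\beta$ for any $\beta\in(0,\frac12)$. The exponent depends only on the sociabilities, and not on the rewards or the tuning of the rule. It also governs how a bounded regret diverges on one side of the transition and how the coefficient of $\log T$ vanishes on the other. We know of no earlier example of this behavior for UCB.

The exponent comes from a planar walk with oblique reflection. The harmonic function we use is due to Varadhan and Williams [10]. Its connection with passage times was developed for reflected Markov chains in [11] and for diffusions in [12]. Our walk is not Markov and its boundaries are only approximate, so we prove the estimates directly. Summing the errors of an approximately harmonic function is also the approach of [13].

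Section II defines the problem. Section III-A reduces it to the planar walk and states the main theorem, and Section III-B compares the result with the measure of [1]. Section IV gives examples and Section V concludes. The theorems are proved in the Appendix.

## II. Multi-agent Multi-armed Bandit Problem

There are $K$ agents on an undirected graph and $N\ge2$ options. Option $i$ gives Gaussian rewards with mean $\mu_i$ and variance $(\sigma_i')^2>0$, independently across times and options. Agents who choose the same option at the same time may receive a common draw or independent draws. Our results hold under either convention. There is a unique optimal option $i^*$. Put $\Delta_i=\mu_{i^*}-\mu_i$ and $\sigma_i=\sqrt K\sigma_i'$.

Agent $k$ always sees its own reward. It sees the choice and reward of each neighbor with probability $p_k$, independently across ordered pairs and times, and independently of the rewards. Up to time $t$, it has chosen option $i$ a total of $n_i^k(t)$ times and has seen $N_i^k(t)$ rewards from it, with average $\hat\mu_i^k(t)$. Its regret is $R^k(T)=\sum_i\Delta_in_i^k(T)$. We write $\mathcal F_t$ for the history of the system.

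**Definition 1** (sampling rule of [1]). After sampling each option once, agent $k$ chooses at time $t+1$ an option maximizing

$$
Q_i^k(t)=\hat\mu_i^k(t)+\frac{\sigma_i\sqrt{2(\xi+1)\,(N_i^k(t)+f_k(t))\log t}}{N_i^k(t)},
$$

with ties broken by a fixed rule. Here $\xi>1$ and $0\le f_k(t)\le(\log t)^{o(1)}$.

This covers ordinary UCB ($f_k=0$) and both choices used in [1], a constant and $\log\log t$.

**Definition 2.** The *two-hub network* has hubs $1,2$ and peripheral agents $P=\{3,\dots,m+2\}$, where $m\ge2$. Each hub is adjacent to each peripheral agent, and there are no other edges. Both hubs have sociability $p=1/m+\theta$. Each $e\in P$ has sociability $p_e\in(\frac12,1)$. We set

$$
q=\frac1m\sum_{e\in P}p_e,\qquad \beta=\frac2\pi\arctan\frac{1-q}{q},\qquad \alpha=2-2\beta. \tag{1}
$$

Thus $0<\beta<\frac12$, $1<\alpha<2$ and $\tan(\alpha\pi/4)=q/(1-q)$. For $m=2$ the network is a cycle of four agents.

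## III. Performance Analysis

Throughout, $|\theta|\le\theta_0$ for a sufficiently small $\theta_0>0$, and $S$ is a sufficiently large power of two. Positive constants $c,C$ may change from line to line. They may depend on $m$, the $p_e$, the rewards and the rule, but not on $\theta$, $S$ or time. We write $x\asymp y$ for $cy\le x\le Cy$.

### A. Regret Analysis

Fix a suboptimal option $i$, and say that an agent *explores* when it chooses $i$. Write $n_k=n_i^k$, $N_k=N_i^k$ and $n_P=\sum_{e\in P}n_e$. Let

$$
s(t)=\frac{2(\xi+1)\sigma_i^2}{\Delta_i^2}\log t,\qquad s(0)=0.
$$

Give each reward $X$ from option $i$ the *weight* $Y=1+2(\mu_i-X)/\Delta_i$, which has mean one. The *surplus* $W_k(t)$ is the total weight seen by agent $k$ up to time $t$, minus $s(t)$.

Let $t_x$ be the first time at which $s(t)\ge x$. *Block $S$* consists of the times $t_S\le t<t_{2S}$. Put $\eta=\frac1{10}\min\{\beta,\frac12-\beta\}$ and $L=S^\eta$.

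**Lemma 1.** There is a random variable $D$ with $\mathbb ED^2\le C$ such that, for all $t>D$, all agents $k$ and all options $j$,

$$
|\hat\mu_j^k(t)-\mu_j|\le\sigma_j\sqrt{2(\xi+1)\log t/N_j^k(t)}. \tag{2}
$$

Moreover, up to any time $t$, the number of suboptimal choices and the sum of $|Y|$ over all explorations are at most $C(D+\log t)$.

*Proof of Lemma 1.* We use peeling, as in [1], [14]. Let $Z=N_j^k(\hat\mu_j^k-\mu_j)$. A draw is counted at most $K$ times, so $\exp(\lambda Z-\lambda^2\sigma_j^2N_j^k/2)$ is a supermartingale for every $\lambda$.

Choose $\zeta>1$ with $(\xi+1)/\zeta>2$, and recall that $N_j^k(t)\le Kt$. By the maximal inequality, the probability that (2) fails at some $t\ge x$ with $\zeta^l\le N_j^k(t)<\zeta^{l+1}$ is at most $2\max\{x,\zeta^l/K\}^{-(\xi+1)/\zeta}$. Summing over $l$ shows that the last failure time $D_0$ has a bounded second moment. After $D_0$, a suboptimal option $j$ is chosen only when $N_j^k(t)\le C\log t$.

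Along the explorations of one agent, the partial sums of $|Y|-\mathbb E|Y|-1$ have a supremum with exponential tails. Take $D$ to be $N+D_0$ plus these $K$ suprema. ∎

Let $j$ be agent $k$ or one of its neighbors, and let $B$ indicate that $k$ sees a given exploration of $j$. We consider two types of *noise sequence*:

- (I) the values $BY-\mathbb EB$ along the explorations of $j$;
- (II) the values $Y-1$ along the explorations of $j$ seen by $k$.

We continue a sequence with fresh copies if it terminates. Each sequence is then i.i.d., centered and sub-Gaussian.

Let $G_S$ be the event that $D\le S^{1-\eta}$ and that, among the first $S^2$ terms of each noise sequence, every sum of $n$ consecutive terms has absolute value at most $L\sqrt n$. A union bound and the Markov and Hölder inequalities give

$$
\mathbb P(G_S^c)\le CS^{-2+2\eta},\qquad \mathbb E[(D+S)^\alpha;G_S^c]\le CS^{-\eta}. \tag{3}
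$$

On $G_S$ there are at most $CS$ suboptimal choices up to $t_{2S}$. For $0\le u\le t\le t_{2S}$, writing $y_j=n_j(t)-n_j(u)$, we have on $G_S$

$$
W_k(t)-W_k(u)=y_k+p_k\sum_{j\sim k}y_j-(s(t)-s(u))+O\Big(L\sqrt{y_k}+L\sum_{j\sim k}\sqrt{y_j}\Big). \tag{4}
$$

We first show that each agent explores just enough to keep its surplus from becoming very negative.

**Lemma 2.** On $G_S$, for $t_{S^{1-\eta}}\le t\le t_{2S}$, we have $W_k(t)\ge-CL^2$. If $k$ explores at time $t+1$, then $W_k(t)\le L$.

*Proof of Lemma 2.* Let $Z=\frac12\sum(Y-1)$, summed over the weights seen by $k$. Then $W_k=N_k+2Z-s$, $Z^2\le CL^2N_k$, and

$$
Q_i^k-\mu_{i^*}=\frac{\Delta_i}{N_k}\Big(\sqrt{s(N_k+f_k)}-N_k-Z\Big).
$$

The time $\frac12t_{S^{1-\eta}}$ grows faster than any power of $S$. From that time to $t_{2S}$, Lemma 1 therefore gives $0\le Q_{i^*}^k-\mu_{i^*}\le S^{-2}$.

If $k$ explores, then $N_k+Z\le\sqrt{s(N_k+f_k)}\le(s+N_k+f_k)/2$. Hence $W_k\le f_k\le L$.

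If $k$ chooses $i^*$, then $\sqrt s\le\sqrt{N_k}+Z/\sqrt{N_k}+CS^{-3/2}$. Squaring gives $W_k\ge-Z^2/N_k-1\ge-CL^2$. Every $t$ in the stated range is at most $CS$ steps after such a choice. During those steps $s$ grows by at most one, and the newly seen weights sum to at least $-CL^2$ by the type (II) bounds. ∎

Let $\overline W=\frac1m\sum_{e\in P}W_e$. Define

$$
U=(W_1-\overline W,\;W_2-\overline W),\qquad V=U_1+U_2.
$$

The term $s(t)$ cancels, so $U$ moves only when somebody explores. By (4), over an interval as above,

$$
U(t)-U(u)=y_1v_1+y_2v_2+\theta y_P(1,1)+O\Big(L\sum_j\sqrt{y_j}\Big), \tag{5}
$$

where $v_1=(1-q,-q)$, $v_2=(-q,1-q)$ and $y_P=\sum_{e\in P}y_e$.

Next we show that the peripheral agents have a large surplus only when both hubs have taken over exploration.

**Lemma 3.** On $G_S$, suppose that $t$ is in block $S$ and $\overline W(t)>L^3$. Then no peripheral agent explores at time $t+1$, and $V(t)\le-\overline W(t)$.

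*Proof of Lemma 3.* Apply (4) and Lemma 2 just before an agent's last exploration in an interval $(u,t]$ within the range of Lemma 2. This gives $y_k\le C(s(t)-s(u)+L^2)$.

Choose $e_0\in P$ with $W_{e_0}(t)>L^3$. Let $u$ be its last exploration time in $(t_{S^{1-\eta}},t]$, or $t_{S^{1-\eta}}$ if there is none. Put

$$
\delta=s(t)-s(u),\qquad \rho=L\sqrt\delta+L^2+W_{e_0}(u)^+.
$$

In the first case $W_{e_0}(u)\le CL$, and so $\delta\ge cL^3$. In the second case $W_{e_0}(u)\le CS^{1-\eta}$ and $\delta\ge S/2$. In both cases $\rho=o(\delta)$, uniformly as $S\to\infty$.

For $u\le u'\le t$, let $x=s(u')-s(u)$ and let $y_k$ count explorations in $(u,u']$. Up to errors $O(\rho)$, each hub $a$ and each $e\in P$ satisfy

$$
W_a(u')=W_a(u)+y_a+py_P-x,\qquad W_e(u')=W_e(u)+y_e+p_e(y_1+y_2)-x.
$$

Apply Lemma 2 at the last exploration of hub $a$, and also to $e_0$, for which $y_{e_0}=0$. We obtain

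$$
y_a\le(x-W_a(u))^++O(\rho),\qquad p_{e_0}(y_1+y_2)\ge x-O(\rho). \tag{6}
$$

Take $x$ within one of $\min\{W_a(u)^+,\delta\}$. Then $y_1+y_2\le x+O(\rho)$, so $(1-p_{e_0})x=O(\rho)$. Since $\rho=o(\delta)$, this shows that $W_a(u)=O(\rho)$ for both hubs.

Let $p_*=\min_ep_e$, and suppose that $y_1+y_2\ge\lambda x-O(\rho)$ throughout the interval. By (6), this holds for $\lambda=1$. Lemma 2 at the last exploration of $e$ gives $y_e\le(1-p_*\lambda)^+x+O(\rho)$. The lower bounds on the hub surpluses then let us replace $\lambda$ by

$$
2-2mp(1-p_*\lambda)^+.
$$

While $1\le\lambda<1/p_*$, this increases $\lambda$ by at least $2p_*-1-2m|\theta|\ge c$. After a bounded number of repetitions $\lambda\ge1/p_*$. Then $y_e=O(\rho)$ and $y_a=x+O(\rho)$.

It follows that $W_a(t)=O(\rho)$ for both hubs, while $W_e(t)\ge(2p_*-1)\delta-O(\rho)>L$ for every $e\in P$. Lemma 2 and the identity $V=W_1+W_2-2\overline W$ finish the proof. ∎

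Let $\tau$ be the first time in block $S$ at which $V\le-4L^3$, or $t_{2S}$ if there is none. Let $O_S=\{V(t_S)>-4L^3\}$. Informally, $O_S$ is the event that the hubs have not yet taken over.

**Lemma 4.** On $G_S$, the following hold for $t$ in block $S$.

(a) Hub $a$ explores at time $t+1$ only if $U_a(t)\le CL^2$.

(b) If $t<\tau$, then $U_1,U_2\ge-5L^3$, and $|U|$, $n_1$, $n_2$ and all $|n_e-s|$ are at most $C(L\sqrt S+|\theta|S)$. In particular, $n_P(t)\ge S$.

(c) If $t\ge\tau$, then $V(t)<-3L^3$ and no peripheral agent explores at time $t+1$.

(d) If $O_S$ fails, then $O_{2S}$ fails.

*Proof of Lemma 4.* Part (a) follows from Lemma 2.

For (b), Lemma 3 gives $\overline W\le4L^3$. Hence $U_a\ge-5L^3$ and $|W_e|\le CL^3$. By (5),

$$
V=-(2q-1)(n_1+n_2)+2\theta n_P+O(L\sqrt S). \tag{7}
$$

Since $V>-4L^3$, this bounds $n_1+n_2$. The other bounds follow from (4) and (5).

For (c), while only hubs explore, (5) shows that $V$ rises by at most $CL^2$. It thus stays below $-3L^3$. By Lemma 2 this forces $\overline W>L^3$, and Lemma 3 continues the induction.

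For (d), only hubs explore during the block, say $y$ times in total. Lemma 2 at $t_{2S}$ gives $\overline W(t_S)+qy\ge S-CL\sqrt S$. Lemma 3 and (5) then give

$$
V(t_{2S})\le-\overline W(t_S)-(2q-1)y+CL\sqrt S\le-cS. \qquad ∎
$$

From Lemma 4 and (3) we obtain

$$
\mathbb P(O_S)\le\frac{C\,\mathbb En_P(t_S)}S,\qquad \mathbb E[n_P(t_{2S})-n_P(t_S)]\le CS\,\mathbb P(O_S)+CS^{-\eta}. \tag{8}
$$

These lemmas suggest the answer. When $\theta=0$, peripheral explorations move $U$ like an unbiased walk in a quadrant. A hub that falls behind explores, which relieves the peripheral agents and so deprives the other hub of observations. The walk is therefore reflected toward the corner, where the hubs take over. Such a walk should survive $s$ steps with probability of order $s^{-\alpha/2}$, giving $s^{1-\alpha/2}=s^\beta$ expected explorations. Our main result confirms this.

**Theorem 1.** There is $\theta_0>0$ such that, uniformly over $|\theta|\le\theta_0$ and $T\ge N$, every peripheral agent $e$ of the two-hub network satisfies

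$$
\mathbb ER^e(T)\asymp
\begin{cases}
(\log T)^\beta, & \theta^2\log T\le1,\\[2pt]
|\theta|^{-2\beta}, & \theta^2\log T>1,\ \theta<0,\\[2pt]
\theta^{2-2\beta}\log T, & \theta^2\log T>1,\ \theta>0.
\end{cases}
$$

*Proof of Theorem 1.* See Appendix.

The fractional power thus persists under small changes of the hub sociability, until $\log T$ reaches order $\theta^{-2}$. Taking $m=2$ and $\theta=0$ gives the following.

**Corollary 1.** Let $0<\beta<\frac12$ and $q=1/(1+\tan(\pi\beta/2))$. On the cycle with sociabilities $\frac12,q,\frac12,q$, the agents of sociability $q$ have expected regret $\Theta((\log T)^\beta)$.

### B. Performance Measure

For regular graphs of degree $d$, the paper [1] ranks agents by

$$
\epsilon_p^k=\frac1{1+p_k}\sqrt{\frac1d\sum_{j\sim k}p_j},
$$

with smaller values predicting smaller regret. At the critical sociability we can compare all agents asymptotically.

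**Theorem 2.** Let $\theta=0$. Every peripheral agent has almost surely bounded regret. For all $e,e'\in P$ and each hub $a$, as $T\to\infty$,

$$
\frac{\mathbb ER^e(T)}{\mathbb ER^{e'}(T)}\to1,\qquad \frac{\mathbb ER^a(T)}{\log T}\to\sum_{i\ne i^*}\frac{2(\xi+1)\sigma_i^2}{\Delta_i}.
$$

*Proof of Theorem 2.* See Appendix.

On the four-cycle, $\epsilon_p^k$ correctly ranks the hubs last. It also separates peripheral agents of unequal sociability, but these agents are tied to leading order. Their expected regret comes from rare runs in which the hubs are slow to take over, and in those runs they explore equally often.

## IV. Numerical Examples

Consider the four-cycle with $p_1=p_2=0.5$. The table evaluates $\epsilon_p^3$ and formula (1) at sociability values from the grid used in [1].

| Case | $p_3$ | $p_4$ | $\epsilon_p^3$ | $\beta$ |
|---|---|---|---|---|
| 1 | 0.55 | 0.55 | 0.456 | 0.437 |
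| 2 | 0.55 | 0.95 | 0.456 | 0.205 |
| 3 | 0.70 | 0.55 | 0.416 | 0.344 |
| 4 | 0.95 | 0.95 | 0.363 | 0.033 |

Agent 3 and its neighbors have the same sociabilities in Cases 1 and 2. Its regret nevertheless has a different order, because of agent 4, whom it never observes. In Case 3 it is more sociable than in Case 2, yet its regret has a larger order.

## V. Conclusions

UCB agents with stochastic observations can have expected regret $\Theta((\log T)^\beta)$ for every $\beta\in(0,\frac12)$, and four agents suffice. On two-hub networks we found the exponent explicitly and determined the order of regret across the transition. We have not determined the exponents for general graphs, or whether any exponent in $(\frac12,1)$ occurs.

## Appendix

### Proof of Theorem 1

Let $(r,\phi)$ be polar coordinates in the plane, with $\phi$ measured from the positive diagonal. Following [10], let $h=r^\alpha\cos(\alpha\phi)$. This function is harmonic. On the half-axis $z_1=0$, $z_2>0$, equation (1) gives

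$$
\nabla h\cdot v_1=\alpha r^{\alpha-1}\big[(1-q)\sin(\alpha\pi/4)-q\cos(\alpha\pi/4)\big]=0. \tag{9}
$$

Symmetrically, $\nabla h\cdot v_2=0$ on the other half-axis.

Fix $\pi/4<\phi_0<\phi_1<\pi/(2\alpha)$. Using smooth radial and angular cutoffs, define $H$ equal to $h$ when $r\ge\frac12$ and $|\phi|\le\phi_0$, and equal to zero when $r\le\frac14$ or $|\phi|\ge\phi_1$. Then

$$
0\le H(z)\le C((z_1+z_2)^+)^\alpha,
$$

and the derivatives of order $l\le3$ are $O((1+r)^{\alpha-l})$. Let $\mathcal C=\{r\ge r_0,\ |\phi|\le\phi_0\}$ for a large constant $r_0$. On $\mathcal C$ we have $H\asymp r^\alpha$ and $|\nabla H|=\alpha r^{\alpha-1}$.

Call $t$ a *hub step* if a hub explores at time $t+1$. Call it a *peripheral step* if some peripheral agent explores then and no hub does. A peripheral step is *ordinary* if $U(t)\in\mathcal C$.

Given $\mathcal F_t$, the jump $J=U(t+1)-U(t)$ has uniformly sub-Gaussian tails. A peripheral exploration contributes $(B_a-1/m)Y$ to coordinate $a$, where $B_1,B_2$ are independent Bernoulli($p$) variables. If $\nu$ peripheral agents explore, their total contribution has mean and second moment matrix

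$$
\nu\theta(1,1)\quad\text{and}\quad \nu p(1-p)\,\mathbb E[Y^2]\,I+O(\theta^2). \tag{10}
$$

An exploration by hub $a$ contributes mean $v_a$.

For a function $\Phi$, write $\mathcal D_t\Phi=\mathbb E[\Phi(U(t+1))-\Phi(U(t))\mid\mathcal F_t]$. Let $\kappa_t$ be $|\mathcal D_tH|$, plus one if a peripheral agent explores at time $t+1$ and $t$ is not ordinary. For a large power of two $S_0$ and $S\ge S_0$, put $t_\circ=t_{S_0}$ and

$$
A(S)=S_0^{\alpha/2}+\mathbb EH(U(t_\circ))+\mathbb E\sum_{t_\circ\le t<t_S}\kappa_t.
$$

For a small $c_*>0$, let $S_*$ be the largest power of two with $\theta^2S_*\le c_*$, and let $S_*=\infty$ if $\theta=0$. Constants do not depend on $S_0$ or $c_*$ until these are fixed in Step 3. We choose $\theta_0$ last, so $S_*$ is as large as needed.

**Step 1: Counting explorations.** Let $\varrho\ge1$, and let $\mathcal N_\varrho$ count the ordinary steps in $[t_\circ,t_S)$ with $\varrho\le|U|<2\varrho$. We claim that

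$$
\mathbb E\mathcal N_\varrho\le C\varrho^{2-\alpha}A(S),\qquad \mathbb P(\mathcal N_{\varrho'}>0\text{ for some }\varrho'\ge\varrho)\le C\varrho^{-\alpha}A(S). \tag{11}
$$

The second bound follows by stopping $H(U)$ when it first exceeds $c\varrho^\alpha$.

For the first, let $\psi(y)=\varrho^\alpha(1-e^{-y/\varrho^\alpha})$. This function is concave with $0\le\psi'\le1$, so $\mathcal D_t(\psi\circ H)\le|\mathcal D_tH|$ always. At a step counted by $\mathcal N_\varrho$, (10) and the Paley–Zygmund inequality show that $H$ changes by at least $c\varrho^{\alpha-1}$ with probability at least $c$. Also, $\psi''\le-c\varrho^{-\alpha}$ on $[0,C\varrho^\alpha]$. At such a step we therefore have

$$
\mathcal D_t(\psi\circ H)\le|\mathcal D_tH|-c\varrho^{\alpha-2}.
$$

Summing over $t$ and using $0\le\psi(y)\le y$ proves (11).

We now count peripheral explorations. Those up to $t_\circ$ contribute at most $CS_0\le CS^\beta A(S)$ in expectation. Later steps that are not ordinary contribute at most $CA(S)$. For ordinary steps with $|U|\le\sqrt S$, sum the first bound in (11) over powers of two $\varrho$. For the remaining steps, use the second bound and $n_P(t_S)\le C(D+S)$. Since $\beta=1-\alpha/2$, this gives

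$$
\mathbb En_P(t_S)\le CS^\beta A(S). \tag{12}
$$

**Step 2: The errors are summable.** Let $S_0\le S<S_*$, and consider the concave Lipschitz function

$$
g(z)=z_1+z_2-(q-\tfrac12)\sqrt{L^6+|z|^2}.
$$

We have $\nabla g\cdot v_a\le-(q-\frac12)$, so $\mathcal D_tg\le-c$ at hub steps. The Laplacian of $g$ is at most $-c/(L^3+r)$, and its third derivatives are $O((L^3+r)^{-2})$. Hence $\mathcal D_tg\le-c/(L^3+|U|)+C|\theta|$ at peripheral steps.

Put $d_t=-\mathcal D_tg+C|\theta|$ at both kinds of step, and $d_t=0$ otherwise. Then $d_t\ge c$ at hub steps and $d_t\ge c/(L^3+|U|)$ at peripheral steps. We claim that on $G_S$, for $t_S\le t<\tau$,

$$
\kappa_t\le CL^3d_t+C|\theta|\,|U(t)|^{\alpha-1}\,\mathbb I_{\{t\text{ ordinary}\}}. \tag{13}
$$

There are three cases.

- At an ordinary step, the Laplacian of $H$ vanishes. Taylor's formula and (10) give $|\mathcal D_tH|\le C|U|^{\alpha-3}+C|\theta||U|^{\alpha-1}$.
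- At any other peripheral step, Lemma 4(b) forces $|U|\le CL^3$. Hence $\kappa_t\le C$.
- If hub $a$ explores, Lemma 4(a,b) places $U$ within $CL^3$ of the corresponding half-axis. By (9) and the bounded second derivatives, $|\nabla H(U)\cdot v_a|\le CL^3$. Also $|\theta||U|\le CL$, so $\kappa_t\le CL^3$.

This proves (13).

By optional stopping, $\mathbb E\sum_{t_S\le t<\tau}d_t$ is the expectation of $g(U(t_S))-g(U(\tau))$ plus $C|\theta|$ times the number of steps. This quantity vanishes off $O_S$. It is at most $CL\sqrt S$ on $O_S\cap G_S$ by Lemma 4(b), and it is always at most $C(D+S)$.

For the last term of (13), recall that there are at most $CS$ steps on $G_S$. By (11), its expected sum on $G_S$ is at most

$$
C|\theta|A(2S)\sum_{\varrho=1,2,4,\dots}\min\{\varrho,S/\varrho\}\le C|\theta|\sqrt S\,A(2S).
$$

On $G_S$, the steps from $\tau$ onward contribute at most $CSe^{-cL^3}$, by Lemma 4(c) and because $H$ vanishes when $z_1+z_2\le0$. Off $G_S$, each step has $\kappa_t\le C(1+|U|)^{\alpha-1}$, so the whole block contributes at most $C(D+S)^\alpha$. Using (3), we obtain

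$$
A(2S)-A(S)\le CL^4\sqrt S\,\mathbb P(O_S)+CS^{-\eta}+C|\theta|\sqrt S\,A(2S).
$$

By (8) and (12), the first term is at most $CS^{\beta-1/2+4\eta}A(S)\le CS^{-\eta}A(S)$. Iterating gives

$$
A(S)\le A(S_0)\exp\big(CS_0^{-\eta}+C\sqrt{c_*}\big),\qquad S_0\le S\le S_*. \tag{14}
$$

**Step 3: A matching lower bound.** Let $b(n)=\lfloor n/m+\sqrt n/2\rfloor$, whose increments are zero or one. Let $F$ be the event that, up to time $t_\circ$:

- every reward is within $1/t_\circ$ of its mean;
- no peripheral agent sees an exploration of a hub;
- each hub sees the $n$th exploration of each peripheral agent exactly when $b(n)>b(n-1)$.

For fixed $S_0$, the probability of $F$ is bounded below uniformly in $\theta$.

On $F$, (2) holds from time $N$ to $t_\circ$. The proof of Lemma 2 uses only (2) and the type (II) bounds up to the current time. It therefore applies at each $t\le t_\circ$ with $s=s(t)$ above a constant. It gives $n_e(t)\ge s-Cs^{2\eta}$, and hence

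$$
W_a(t)\ge\sum_{e\in P}b(n_e(t))-s-C\ge c\sqrt s.
$$

By the same lemma, the hubs then do not explore. Thus $n_1(t_\circ)+n_2(t_\circ)\le C$ and $n_e(t_\circ)\asymp S_0$. Both coordinates of $U(t_\circ)$ equal $\sum_e(b(n_e)-n_e/m)+O(1)$, so $H(U(t_\circ))\asymp S_0^{\alpha/2}$.

Lemma 1 and (3) remain valid conditionally on $F$, with constants independent of $S_0$. Indeed, at $t_\circ$ the supermartingales of Lemma 1 are at most two, and the partial sums used there have stayed nonpositive. In each noise sequence, any $n$ consecutive terms up to $t_\circ$ sum to $O(\sqrt n)$, and the later terms are fresh.

Steps 1 and 2 therefore apply to the conditional law, under which $A(S_0)\le C\,\mathbb E[H(U(t_\circ))\mid F]$. Now fix $S_0$ large and $c_*$ small. By (14),

$$
\mathbb E[H(U(t_S))\mid F]\ge\tfrac12\,\mathbb E[H(U(t_\circ))\mid F],\qquad S_0\le S\le S_*.
$$

Returning to the original law, we conclude that in this range

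$$
\mathbb E(V(t_S)^+)^\alpha\ge c. \tag{15}
$$

Next split $V$ into three parts: the hub contributions, the centered peripheral contributions, and $2\theta n_P$. The first part is bounded above by the sum of the suprema of two walks with negative drift, which have bounded second moments. The second is a martingale with second moment at most $C\mathbb En_P$. For the third, use $n_P^2\le C(Sn_P+D^2)$ and $\theta^2S\le1$. Hence

$$
\mathbb E(V(t_S)^+)^2\le C\,\mathbb En_P(t_S). \tag{16}
$$

By (15), Hölder's inequality, (16) and (8),

$$
c\le\big(\mathbb E(V(t_S)^+)^2\big)^{\alpha/2}\,\mathbb P(O_S)^\beta\le CS^{-\beta}\,\mathbb En_P(t_S).
$$

Together with (12) and (14), this proves

$$
\mathbb En_P(t_S)\asymp S^\beta,\qquad \mathbb P(O_S)\le CS^{\beta-1},\qquad S_0\le S\le S_*. \tag{17}
$$

In the next two steps $\theta\ne0$ and $t_*=t_{S_*}$, and $y_k$ counts explorations after $t_*$. Lemma 4(d), (3) and (17) give, for $S\ge S_*$,

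$$
\mathbb P(O_S\setminus O_{S_*})\le CS_*^{-2+2\eta},\qquad \mathbb P(O_S)\le CS_*^{\beta-1}. \tag{18}
$$

**Step 4: The case $\theta<0$.** Let $S\ge CS_*$. On $O_S\cap G_S\cap G_{S_*}$ we have $y_P\ge S/2$ at time $t_S$. Let $\Gamma$ be the largest absolute partial sum among the first $CS$ terms after $t_*$ of the type (I) sequences. On this event,

$$
-4L^3<V(t_S)\le V(t_*)-|\theta|S+C\Gamma.
$$

Thus either $V(t_*)\ge c|\theta|S$ or $\Gamma\ge c|\theta|S$. By (16), the first alternative has probability at most $CS_*^{\beta+1}/S^2$. Given $\mathcal F_{t_*}$, the second has probability at most $Ce^{-cS/S_*}$. Combining these bounds with (18) gives, for all $S\ge S_*$,

$$
\mathbb P(O_S)\le CS_*^{\beta+1}S^{-2}+CS_*^{-2+2\eta}.
$$

For $S\ge S_*^{3/2}$ we have $|\theta|S\ge cS^{2/3}$. Then (7) and Lemma 4(b) show that $O_S\cap G_S$ is empty, so $\mathbb P(O_S)\le CS^{-2+2\eta}$.

Summing (8) over both ranges gives $\mathbb En_P(\infty)\le CS_*^\beta$. By (17) and monotonicity, $\mathbb En_P(t_S)\asymp S_*^\beta$ for $S\ge S_*$.

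**Step 5: The case $\theta>0$.** Equations (8) and (18) give $\mathbb En_P(t_S)\le CS_*^{\beta-1}S$ for $S\ge S_*$. We prove the reverse bound.

Let $x=c_1\sqrt{S_*}$ and $E_1=\{V(t_*)\ge4x\}$. By (15)–(17) and Hölder's inequality,

$$
c\le(4x)^\alpha\,\mathbb P(O_{S_*})+(CS_*^\beta)^{\alpha/2}\,\mathbb P(E_1)^\beta.
$$

The first term is at most $Cc_1^\alpha$. Fixing $c_1$ small gives $\mathbb P(E_1)\ge cS_*^{\beta-1}$.

Let $M(t)$ be the sum of the centered peripheral contributions to $U$ after $t_*$. For a small constant $\gamma>0$, let

$$
E_2=\{|M(t)|\le\gamma(x+\theta y_P)\text{ for all }t\ge t_*\}.
$$

We claim that $\mathbb P(E_2\mid\mathcal F_{t_*})\ge c$. Continue $M$ with fictitious explorations if necessary. By (10) and the martingale functional central limit theorem [15], $\theta M$ converges on the time scale $\theta^2y_P$ to a planar Brownian motion as $\theta\to0$. The covariance and tail bounds that give this convergence are uniform over the past.

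Since $\theta x\ge c$, for any fixed $\Lambda$ there is therefore probability at least $c$ that $|M|\le\gamma x$ until $y_P$ reaches $\Lambda\theta^{-2}$. Apply Doob's inequality on successive doublings of $y_P$. It shows that the later increment of $M$ ever exceeds $\gamma\theta y_P$ with conditional probability at most $C/(\gamma^2\Lambda)$. Taking $\Lambda$ large proves the claim.

By (3), the event $E_1\cap E_2\cap\bigcap_{S\ge S_*}G_S$ has probability at least $cS_*^{\beta-1}$. On this event, label the hubs so that $U_2(t_*)\ge2x$. We show by induction that hub 2 never explores again.

Suppose it has not explored in $(t_*,t]$, where $t$ is in block $S$. We have $U_1(t_*)\ge-5L^3$. If hub 1 has explored, Lemma 4(a) at its last exploration gives

$$
(1-q)y_1-CL\sqrt{y_1}\le\gamma x+CL^3.
$$

In any case, $y_1\le C(\gamma x+L^3)$. For small $\gamma$ it follows that

$$
U_2(t)\ge x+\tfrac12\theta y_P-CL^3.
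$$

Also $n_1(t)+n_2(t)\le CL\sqrt S$, so (4) and Lemma 2 give $n_P(t)\ge S$. Since $n_P(t_*)\le CS_*$ and $x\ge c\theta S_*$, we get $x+\frac12\theta y_P\ge c\theta S\ge c\sqrt S$. By Lemma 4(a), hub 2 does not explore at time $t+1$.

The induction also gives $n_P(t_S)\ge S$ for all $S\ge S_*$ on this event. Hence $\mathbb En_P(t_S)\asymp S_*^{\beta-1}S$.

**Step 6: Individual agents.** Let $t+1\le T$ be the last time at which a peripheral agent explores. Suppose that $t$ lies in a block $S\ge S_0$ and $G_S$ holds. Then Lemma 4(b,c) gives $n_P(T)\ge S$ and $n_e(T)=s(t)+O(L\sqrt S+|\theta|S)$ for every $e\in P$. Otherwise $n_P(T)$ is at most

$$
D'=C(D+S_0)+C\sum_{S\ge S_0}(D+S)\,\mathbb I_{G_S^c},
$$

and $\mathbb ED'\le C$ by (3). Jensen's inequality now yields

$$
\Big|\mathbb En_e(T)-\frac1m\mathbb En_P(T)\Big|\le C|\theta|\,\mathbb En_P(T)+C(\mathbb En_P(T))^{3/4}. \tag{19}
$$

Since $n_e(T)\ge1$ and $\theta_0$ is small, $\mathbb En_e(T)\asymp\mathbb En_P(T)$.

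Monotonicity extends the estimates of Steps 3–5 from the times $t_S$ to all $T\ge N$. Finally, use $s(T)\asymp\log T$ and $S_*\asymp\theta^{-2}$, multiply by $\Delta_i$, and sum over the suboptimal options. ∎

### Proof of Theorem 2

Let $\theta=0$. By (3) and (17), both $\mathbb P(G_S^c)$ and $\mathbb P(O_S)$ are summable over powers of two. The Borel–Cantelli lemma and Lemma 4(c) give $n_P(\infty)<\infty$ almost surely.

Since $\mathbb En_P(T)\to\infty$, equation (19) gives $\mathbb En_e(T)\sim\mathbb En_P(T)/m$ for every $e\in P$.

For a hub, (4) now gives $W_a=n_a-s+o(s)$ almost surely. Lemma 2 implies $n_a(T)/s(T)\to1$, and Lemma 1 allows us to take expectations by dominated convergence. Multiplying by $\Delta_i$ and summing over the suboptimal options proves all three assertions. ∎
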